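# The Observation Horizon of Synchronized Snapshots: Correlation, Decision Reach, and Hardy's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that widens its view of a network must act on older readings. The best radius depends on spatial statistics that are seldom known. How large can that radius be, and how little can the best snapshot be worth? We study these questions in the synchronized-snapshot model of Moeller and Krishnamachari, where the whole state loses predictability at one rate $1/T$. Consider a stationary, mean-square continuous field on a line, with exponential decision weights of reach $\ell_c$, pointwise squared loss, and propagation speed $v$. We show that the attainable omission curves are, up to weak limits, exactly those satisfying a weighted Hardy inequality. Over all such fields, Gaussian or not, the supremum of the optimal radius is
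$$
H=\frac{\ell_c}{2}\left[\operatorname{arsinh}\frac1\lambda+\frac{\arccos\lambda^2}{\sqrt{1-\lambda^2}}\right],\qquad \lambda=\frac{\ell_c}{vT},
$$
continued analytically for $\lambda\ge1$. The infimum of the share of loss that the best snapshot eliminates is $e^{-2H/(vT)}$. Both values hold in every dimension for the corresponding screened-Poisson weights. An explicit linear rule with a random radius achieves this share in expectation without knowing the field, and no fixed radius does. We also obtain exact worst-case values on finite graphs under convex latency. There we assume that the desired action solves a one-hop linear system that is positive and self-adjoint for the loss, with a given bound on its condition number.

## 1 Introduction

The reach of a telemetry system often has to be fixed before its environment has been measured. A designer may know which remote quantities enter a decision, how fast messages travel, and how quickly readings go stale. The spatial covariance is harder to obtain, and it may differ between deployments. It is therefore useful to know what the decision and the delay alone imply about the right observation radius.

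**A two-agent example.** Two agents hold jointly Gaussian readings $X$ and $Y$, with mean zero, variance one, and correlation $c$. Their desired actions are $X+Y/2$ and $Y+X/2$. An agent's own reading explains the share
$$
\frac{(1+c/2)^2}{5/4+c}=\frac34+\frac{(c+1/2)^2}{5+4c}
$$
of the variance of its desired action. A complete snapshot of age $\tau$ explains the share $e^{-2\tau/T}$. With independent readings, that snapshot is worth a delay of about $0.11T$. With $c=-1/2$, it is worth a delay of $(T/2)\log(4/3)\approx0.14T$. No correlation justifies a longer wait. Thus the decision imposes a limit on useful delay, and independence is not the case that reaches it.

We look for the corresponding limit on the observation radius. Moeller and Krishnamachari [1] value a neighborhood through its *omission curve*, the share of decision loss that remains after a fresh view of radius $r$. For exponential decision weights and a Gaussian field with exponential covariance of length $\ell_s$, they obtain the optimal radius
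$$
r^\star=\frac{\ell_c}{2}\left[\log\frac{\ell_c+vT}{\ell_c+2\ell_s}\right]_+ .\tag{1}
$$
Within this family, correlation only shortens the radius. We keep their decision problem and let the field vary. We call the supremum of the resulting optimal radii the *observation horizon*.

Throughout, snapshots are synchronized and the state has a common temporal decay rate. The contributions are:

1. **Which omission curves can occur?** For stationary fields, squared loss, and exponential weights or their higher-dimensional analogue, one Hardy inequality describes the weak closure of the attainable curves. We realize a dense class of these curves exactly by Gaussian fields.

2. **How far could an agent ever need to look?** In that model with linear delay, we find the horizon and the worst-case value of the best snapshot in closed form. Every radius below the horizon is uniquely optimal for some Gaussian field. As propagation slows, the horizon exceeds every radius in (1) by an unbounded factor.

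3. **Must the agent know the field?** An explicit linear rule with a random radius attains the worst-case value in expectation. Every fixed radius has a strictly smaller guarantee.

4. **What holds for coupled teams on graphs?** For one-hop teams with bounded condition number and convex latency, a scalar recursion gives the exact horizon and worst-case value over all finite graphs.

We use the delayed-information decomposition of Marschak and Radner [2] in the form given in [1]. The classical covariance-free tool is Chebyshev approximation [3,4], which controls one radius at a time. Choosing a radius requires comparing different radii for the same field. The Hardy inequality supplies this joint constraint.

Section 2 defines the model. Section 3 characterizes omission curves, and Section 4 derives the horizon. Section 5 treats graphs, and Section 6 evaluates the formulas. Sections 7 and 8 discuss related work and limitations. The appendices construct the fields and teams that prove sharpness.

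## 2 Model and observations

### 2.1 The field and the desired action

Let $\theta(z,t)$, $z\in\mathbb R^d$, be a real centered field with finite positive variance. We call it *admissible* if two conditions hold:

- The law of $\theta(\cdot,t)$ does not depend on $t$, and it is strictly stationary and mean-square continuous in $z$.
- For every $\tau\ge0$,
$$
\mathbb E[\theta(z,t)\mid\theta(\cdot,t-\tau)]=e^{-\tau/T}\theta(z,t-\tau).\tag{2}
$$

We assume neither Gaussianity nor isotropy. The desired action is
$$
x^\star(z,t)=\int w(y)\,\theta(z+y,t)\,dy,\qquad \widehat w(\xi)=\frac1{1+\ell_c^2|\xi|^2}.\tag{3}
$$
The weight $w$ is a probability density, the Green function of $1-\ell_c^2\Delta$. For $d=1$ it is $e^{-|y|/\ell_c}/(2\ell_c)$, as in [1]. Each location pays its own squared tracking error. By stationarity we consider the agent at the origin and write $x=x^\star(0,t)$.

### 2.2 Omission and delay

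Let $\mathcal S(r)$ be the space of all square-integrable functions of the fresh readings $(\theta(y,t):|y|\le r)$. It includes nonlinear rules. The omission curve is
$$
\eta(r)=\inf_{u\in\mathcal S(r)}\frac{\|x-u\|^2}{\|x\|^2},
$$
where the norm is that of $L^2$.

The curve is nonincreasing and tends to zero. It therefore defines a probability measure $\mu$ on $[0,\infty)$ by
$$
\mu((r,\infty))=\eta(r+),\qquad F(r)=\mu([0,r]).
$$
We call $\mu$ the *omission law*. It records how much of the variance of the desired action is revealed at each radius. Outside a countable set, $F(r)=1-\eta(r)$.

A radius-$r$ snapshot has age $r/v$. By (2) and the tower property, delay multiplies the conditional mean of the target by $e^{-r/(vT)}$. The share of no-information loss that the snapshot eliminates is therefore
$$
G(r)=e^{-2r/(vT)}\,[1-\eta(r)].\tag{4}
$$
This is the composition law of [1,2]. We call $G$ the *gain*, and any maximizer of $G$ an *optimal radius*.

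We write $\lambda=\ell_c/(vT)$. In all proofs about fields we choose units with $\ell_c=1$, so the delay factor is $e^{-2\lambda r}$.

### 2.3 What a neighborhood can compute

Fix a time and suppress it. Spatial shifts $U_z$ act unitarily on square-integrable functions of the field. They are strongly continuous, because the field is mean-square continuous and bounded continuous functions of finitely many readings are dense.

By Stone's theorem, each bounded Borel function of the frequency $\xi$ defines an operator, with $e^{i\xi\cdot z}$ corresponding to $U_z$. Let $\Lambda$ be the self-adjoint operator corresponding to $|\xi|$. Then $x=(1+\Lambda^2)^{-1}\theta(0)$. Set
$$
C_s=\cos(s\Lambda),\qquad \mathcal S(r+)=\bigcap_{r'>r}\mathcal S(r').
$$
The projection of $x$ onto $\mathcal S(r+)$ has squared norm $F(r)\|x\|^2$. We use finite propagation speed in the manner of [5].

**Lemma 1 (Finite propagation).** *For $r,s\ge0$, the operator $C_s$ maps $\mathcal S(r+)$ into $\mathcal S((r+s)+)$.*

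*Proof.* Let $\rho_\varepsilon$ be a smooth radial probability density supported in the ball of radius $\varepsilon$. By the Paley–Wiener–Schwartz theorem, $\cos(s|\xi|)\widehat\rho_\varepsilon(\xi)$ is the Fourier transform of a smooth real function $k_\varepsilon$ supported in the ball of radius $s+\varepsilon$. The operator $\int k_\varepsilon(z)U_z\,dz$ maps $\mathcal S(r')$ into $\mathcal S(r'+s+\varepsilon)$. It converges strongly to $C_s$ as $\varepsilon\to0$, and these spaces are closed. ∎

## 3 Which omission curves are possible

How slowly can a widening view reveal the desired action? We begin with an inequality that applies to both fields and graphs.

**Lemma 2 (Discrete Hardy inequality).** *Let $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$ be closed subspaces of a real Hilbert space. Let $A$ be self-adjoint, with $mI\preceq A\preceq\kappa mI$ for some $m>0$, and suppose $A\mathcal S_r\subseteq\mathcal S_{r+1}$ for all $r$. Let $x$ be a unit vector in the closure of $\bigcup_r\mathcal S_r$ with $Ax\in\mathcal S_0$.*

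*Write $x_r$ for the component of $x$ in $\mathcal S_r\ominus\mathcal S_{r-1}$, where $\mathcal S_{-1}=\{0\}$, and put $\mu_r=\|x_r\|^2$. Then every bounded real sequence with $\Phi_0=0$ satisfies*
$$
\sum_{r\ge0}\mu_r(\Phi_{r+1}+\Phi_r)^2\le\kappa\sum_{r\ge0}\mu_r(\Phi_{r+1}-\Phi_r)^2.\tag{5}
$$

*Proof.* The inclusion assumption and self-adjointness give $\langle Ax_r,x_s\rangle=0$ when $|r-s|\ge2$. Put $c_0=\langle Ax,x_0\rangle$ and $c_r=-\langle Ax_{r-1},x_r\rangle$ for $r\ge1$. These numbers are absolutely summable by Cauchy–Schwarz.

Since $\langle Ax,x_r\rangle=0$ for $r\ge1$, we have $\langle Ax_r,x_r\rangle=c_r+c_{r+1}$ for all $r\ge0$. For a bounded sequence $f$ with $f_{-1}=0$, the vector $x_f=\sum_rf_rx_r$ therefore satisfies
$$
\langle Ax_f,x_f\rangle=\sum_{r\ge0}c_r(f_r-f_{r-1})^2 .
$$

Take $f_r=\Phi_{r+1}+\Phi_r$ and $\tilde f_r=(-1)^r(\Phi_{r+1}-\Phi_r)$. Their increments have the same absolute value, namely $|\Phi_1|$ at $r=0$ and $|\Phi_{r+1}-\Phi_{r-1}|$ afterward. Hence
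$$
m\|x_f\|^2\le\langle Ax_f,x_f\rangle=\langle Ax_{\tilde f},x_{\tilde f}\rangle\le\kappa m\|x_{\tilde f}\|^2,
$$
which is (5). ∎

A *test function* is a function $f\in C^1[0,\infty)$ with $f(0)=0$ and with $f$ and $f'$ bounded.

**Theorem 1 (Attainable omission curves).** *Fix $d\ge1$ and the decision (3).*

*(a) The omission law of every admissible field satisfies*
$$
\boxed{\int f^2\,d\mu\le\ell_c^2\int (f')^2\,d\mu\qquad\text{for every test function }f.}\tag{6}
$$

*(b) Let $\mu=\mu_0\delta_0+p(r)\,dr$ be a probability measure on $[0,b]$, where $b<\infty$, $\mu_0>0$, and $p$ is Lipschitz and strictly positive on $[0,b]$. Suppose that, for some $0<\alpha<1$ and every test function,*
$$
\int_0^bf^2p\,dr\le\alpha^2\ell_c^2\int_0^b(f')^2p\,dr .
$$
*Then some admissible Gaussian field has $\eta(r)=\mu((r,\infty))$ for every $r\ge0$.*

*(c) A probability measure on $[0,\infty)$ is a weak limit of omission laws of admissible fields if and only if it satisfies (6). Gaussian fields suffice.*

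*Proof.* We prove (a) here and give the constructions for (b) and (c) in Appendix A.

Fix $h>0$. Let $A=\cosh h-C_h$ and $\mathcal S_k=\mathcal S(((k+1)h)+)$. The spectrum of $A$ lies in $[\cosh h-1,\cosh h+1]$, so we may take $\kappa=\coth^2(h/2)$. Lemma 1 gives $A\mathcal S_k\subseteq\mathcal S_{k+1}$. The identity
$$
\frac{\cosh h-\cos h\xi}{1+\xi^2}=\int_0^h\sinh(h-s)\cos(s\xi)\,ds\tag{7}
$$
gives $Ax=\int_0^h\sinh(h-s)\,C_s\theta(0)\,ds\in\mathcal S_0$.

Lemma 2 now applies to $x/\|x\|$. Its weights $\mu_k$ are the masses of $[0,h],(h,2h],\dots$. With $\Phi_k=f(kh)$, it reads
$$
\sum_k\mu_k\Big(\frac{\Phi_{k+1}+\Phi_k}{2}\Big)^2\le\Big(\frac h2\coth\frac h2\Big)^2\sum_k\mu_k\Big(\frac{\Phi_{k+1}-\Phi_k}{h}\Big)^2 .
$$
The two sums are $\mu$-integrals of uniformly bounded step functions. As $h\to0$, these functions converge pointwise to $f^2$ and $(f')^2$. Bounded convergence proves (6). ∎

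The field does not appear in (6), and neither does the dimension. The decision enters only through its reach $\ell_c$.

## 4 Choosing the radius without knowing the field

We first find the least favorable omission law. We then give a rule that guarantees the corresponding gain for every field.

### 4.1 The observation horizon

Define
$$
\boxed{s_0=\frac{\ell_c}{2}\operatorname{arsinh}\frac1\lambda,\qquad H=s_0+\frac{\ell_c}{2}\,\frac{\arccos\lambda^2}{\sqrt{1-\lambda^2}}.}\tag{8}
$$
The last fraction means $\sqrt2$ at $\lambda=1$ and $\operatorname{arcosh}(\lambda^2)/\sqrt{\lambda^2-1}$ for $\lambda>1$.

**Theorem 2 (Exact observation horizon).** *Fix $d\ge1$, the decision (3), and delay $r/v$.*

*(a) For every admissible field, some radius $r\in(s_0,H)$ satisfies*
$$
\boxed{G(r)\ge e^{-2H/(vT)}.}\tag{9}
$$
*Every radius greater than $H$ is strictly worse than this radius.*

*(b) Every $r_0\in[0,H)$ is the unique optimal radius of some admissible Gaussian field with $G(r_0)=e^{-2r_0/(vT)}$. Consequently, neither bound in (a) can be improved.*

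*(c) Every nonempty compact subset of $(s_0,H)$ is exactly the set of optimal radii of some admissible Gaussian field.*

The right side of (9) is the gain of a complete snapshot of age $H/v$. Thus $H/v$ is also the sharp age beyond which a global view loses to some neighborhood view for every field.

*Proof.* **Step 1 (a test function).** Let $\Phi(r)=\sinh r$ on $[0,s_0]$. Continue it as a $C^1$ solution of
$$
\Phi''+2\lambda\Phi'+\Phi=0 .
$$
Beyond $s_0$, the ratio $y=\Phi'/\Phi$ obeys $y'=-(1+2\lambda y+y^2)$. It starts at $y_0=\coth s_0=\lambda+\sqrt{1+\lambda^2}$. For $\lambda<1$, it reaches zero after the distance
$$
\int_0^{y_0}\frac{dy}{1+2\lambda y+y^2}
=\frac1{\sqrt{1-\lambda^2}}\arctan\frac{y_0\sqrt{1-\lambda^2}}{1+\lambda y_0}
=\frac{\arccos\lambda^2}{2\sqrt{1-\lambda^2}} .
$$
The last equality uses $1+\lambda y_0=y_0\sqrt{1+\lambda^2}$ and the half-angle formula. The integral is analytic in $\lambda>0$, which gives the other cases of (8).

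Hence $\Phi'>0$ on $[0,H)$ and $\Phi'(H)=0$. Extend $\Phi$ as a constant beyond $H$. It is then a test function.

Put $V=(\Phi')^2-\Phi^2$ and $q=-V'$. Then $V=1$ on $[0,s_0]$, $V$ is constant beyond $H$, and
$$
q=4\Phi'(\Phi+\lambda\Phi')>0\quad\text{on }(s_0,H).
$$
For any probability measure $\mu$ on $[0,\infty)$ with distribution function $F$, Fubini's theorem gives
$$
\int V\,d\mu=1-\int_{s_0}^Hq(r)\,[1-F(r)]\,dr.\tag{10}
$$

**Step 2 (the least favorable law).** Define a distribution function on $[0,H]$ by
$$
F_*(r)=\begin{cases}e^{-2\lambda(H-s_0)}\,\dfrac{\tanh r}{\tanh s_0},&0\le r\le s_0,\\[2mm] e^{-2\lambda(H-r)},&s_0\le r\le H.\end{cases}
$$
The derivative of $\log\tanh r$ is $2/\sinh2r$. It exceeds $2\lambda$ before $s_0$ and equals $2\lambda$ at $s_0$. The density $p_*=F_*'$ is therefore Lipschitz and strictly positive on $[0,H]$. It satisfies $p_*\ge2\lambda F_*$, strictly before $s_0$.

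Direct substitution on each interval gives
$$
(p_*\Phi')'=-p_*\Phi .\tag{11}
$$
Equivalently, $(p_*y)'=-p_*(1+y^2)$. For every Lipschitz $f$ with $f(0)=0$, it follows that
$$
p_*\big[(f')^2-f^2\big]=p_*(f'-yf)^2+(p_*yf^2)'.\tag{12}
$$
The last term integrates to zero over $[0,H]$, since $y(H)=0$ and $yf^2\to0$ at the origin. Thus $p_*$ satisfies (6), with equality for $f=\Phi$. By (10),
$$
\int_{s_0}^Hq\,(1-F_*)\,dr=1.\tag{13}
$$

**Step 3 (the bound).** For an admissible field, Theorem 1(a) gives $\int V\,d\mu\ge0$. Equations (10) and (13) then yield
$$
\int_{s_0}^Hq\,(F-F_*)\,dr\ge0 .
$$
So $F\ge F_*$ on a subset of $(s_0,H)$ of positive measure. Choose a point $r$ of this subset at which $F(r)=1-\eta(r)$. Then $G(r)\ge e^{-2\lambda r}F_*(r)=e^{-2\lambda H}$. Any $r'>H$ has $G(r')\le e^{-2\lambda r'}<e^{-2\lambda H}$. This proves (a).

**Step 4 (sharpness).** A spatially constant field handles $r_0=0$. Otherwise let $\alpha=r_0/H$ and consider
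$$
F(r)=\varepsilon+(1-\varepsilon)F_*(r/\alpha),\qquad 0\le r\le r_0 .
$$
Rescaling the Hardy inequality for $p_*$ shows that Theorem 1(b) realizes this law. On $[0,r_0]$,
$$
F'-2\lambda F\ge(1-\varepsilon)(\alpha^{-1}-1)\min p_*-2\lambda\varepsilon ,
$$
which is positive for small $\varepsilon$. The gain therefore increases strictly up to $r_0$, and it equals $e^{-2\lambda r}$ from there on. This proves (b).

**Step 5 (prescribed optimal sets).** Let $K\subset(s_0,H)$ be nonempty and compact. Let $\tilde F,\tilde s_0,\tilde H$ be the objects of Step 2 for decision reach $\alpha\ell_c$ and the same $vT$. Choose $\alpha<1$ so close to one that $K\subset(\tilde s_0,\tilde H)$.

Take a smooth function $\zeta$ with $\zeta(0)<0$ that is nonnegative on $[\tilde s_0/2,\tilde H]$ and vanishes there exactly on $K$. On $[0,\tilde H]$, set
$$
F=\frac{\tilde F-\varepsilon\zeta}{1-\varepsilon\zeta(\tilde H)} .
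$$
This law has an atom at zero, and its density differs from $\tilde F'$ by a uniform factor $1+O(\varepsilon)$. Theorem 1(b) realizes it for small $\varepsilon$.

The function $e^{-2\lambda r}\tilde F(r)$ is constant on $[\tilde s_0,\tilde H]$ and strictly smaller before $\tilde s_0$. On $[0,\tilde s_0/2]$ it is bounded away from its maximum. For small $\varepsilon$, the perturbed gain is therefore maximized exactly on $K$. ∎

### 4.2 A rule that attains the guarantee

Theorem 2 lets the agent adapt both its radius and its rule to the field. In the worst case, neither adaptation is needed.

We continue to measure distance in units of $\ell_c$. Let $\gamma=p_*'/p_*$, so that $\gamma=-2\tanh r$ before $s_0$ and $\gamma=2\lambda$ afterward. Define $P(r,\xi)$, continuously differentiable in $r$, by
$$
\partial_r^2P-\gamma\,\partial_rP+(1+\xi^2)P=0,\qquad P(0,\xi)=1,\quad\partial_rP(0,\xi)=0,\tag{14}
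$$
and set $\Gamma_r(\xi)=[1-P(r,\xi)]/(1+\xi^2)$. Equation (14) describes a wave that is damped up to $s_0$ and amplified afterward.

**Theorem 3 (Covariance-free minimax rule).** *Draw a radius $r\in(s_0,H)$ independently of the field, with density proportional to $q(r)e^{2\lambda r}$. Use the action*
$$
u=e^{-\lambda r}\,\Gamma_r(\Lambda)\,\theta(0,t-r/v).
$$
*This action is a linear function of the radius-$r$ snapshot. For every admissible field, it eliminates an expected share of at least $e^{-2H/(vT)}$ of the no-information loss. No snapshot rule whose radius is independent of the field has a larger guarantee.*

*Proof.* We first check locality. For $r\le s_0$, the solution is $P=\cos(r\xi)/\cosh r$. With $\omega^2=1+\xi^2-\lambda^2$, its continuation is
$$
P(s_0+s,\xi)=e^{\lambda s}\Big[P(s_0,\xi)\cos\omega s+\big(\partial_rP-\lambda P\big)(s_0,\xi)\,\frac{\sin\omega s}{\omega}\Big].
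$$
Thus $P(r,\cdot)$ is even, entire of exponential type at most $r$, and bounded on the real axis. By (14), it equals one at $\xi=\pm i$.

Hence $\Gamma_r$ is entire of type at most $r$ and square-integrable on the real axis. The Paley–Wiener theorem gives $\Gamma_r(\xi)=\int_0^rk(s)\cos(s\xi)\,ds$ for some real $k\in L^2(0,r)$. Lemma 1 now shows that $\Gamma_r(\Lambda)\theta(0)\in\mathcal S(r)$.

Next fix a real $\xi\ne0$, and let primes denote derivatives in $r$. Put
$$
\beta=1+\xi^2,\qquad Y=P'/\beta,\qquad Z=\Phi P+\Phi'Y .
$$
Equations (11) and (14) give $(\Phi'Y)'=-\Phi Y-\Phi'P$ and $Z'=\xi^2\Phi Y$. The function
$$
W=VP^2+\beta(\Phi'Y)^2+\frac{\beta}{\xi^2}Z^2
$$
therefore satisfies
$$
W'=V'P^2+2\beta Y\big[VP-\Phi'(\Phi Y+\Phi'P)+\Phi Z\big]=-qP^2 ,
$$
because the bracket vanishes. Its endpoint values are $W(0)=1$ and $W(H)=\Phi(H)^2P(H,\xi)^2/\xi^2$. Consequently,
$$
\int_{s_0}^Hq(r)P(r,\xi)^2\,dr=1-\frac{\Phi(H)^2P(H,\xi)^2}{\xi^2}\le1 .\tag{15}
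$$
The inequality extends to $\xi=0$ by continuity.

The fresh error is $x-\Gamma_r(\Lambda)\theta(0)=P(r,\Lambda)x$. Write $\epsilon(r)=\|P(r,\Lambda)x\|^2/\|x\|^2$. Integrating (15) against the spectral measure of $x$ gives $\int q\epsilon\,dr\le1$.

By (2), the delayed action eliminates the share $e^{-2\lambda r}[1-\epsilon(r)]$. Using (13), its average over the random radius is
$$
\frac{\int q(1-\epsilon)\,dr}{\int qe^{2\lambda r}\,dr}\ge\frac{\int qF_*\,dr}{\int qe^{2\lambda r}\,dr}=e^{-2\lambda H}.
$$
Finally, an independent random radius cannot earn more than $\sup_rG(r)$. Theorem 2(b) proves optimality. ∎

### 4.3 Can a fixed radius do as well?

The following continuous form of the Chebyshev bound gives the exact guarantee at a single radius.

**Proposition 1 (Fixed radii fall short).** *For $r>0$, the supremum of $\eta(r)$ over admissible fields is $\operatorname{sech}^2(r/\ell_c)$. The best guarantee from a radius fixed in advance is therefore*
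$$
g_{\rm fix}=\max_{r>0}\,e^{-2r/(vT)}\tanh^2(r/\ell_c),
$$
*even if the rule is adapted to the field. Moreover, $g_{\rm fix}<e^{-2H/(vT)}$.*

*Proof.* By (7) and Lemma 1, $x-C_rx/\cosh r$ belongs to $\mathcal S(r)$. Hence $\eta(r)\le\operatorname{sech}^2r$.

Conversely, fix $b>r$. Consider the law with density $\tanh b\,\operatorname{sech}^2s$ on $[0,b]$ and an atom of mass $\operatorname{sech}^2b$ at $b$. Identity (12) holds for this density with $y=\coth s$. Its boundary term is $\operatorname{sech}^2b\,f(b)^2$, so the law satisfies (6). Theorem 1(c) then gives fields with $\liminf_n\eta_n(r)\ge\operatorname{sech}^2b$. Let $b\downarrow r$. The same argument shows that radius zero has guarantee zero.

For $0<r<H$, integrate (12) with $f(s)=\sinh\min(s,r)$. The result is strictly positive because $y>0$ on $(r,H)$. Thus $F_*(r)>[1-F_*(r)]\sinh^2r$, or $F_*(r)>\tanh^2r$. It follows that $e^{-2\lambda r}\tanh^2r<e^{-2\lambda H}$. For $r\ge H$ this inequality is immediate. Since the maximum defining $g_{\rm fix}$ is attained, the claim follows. ∎

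## 5 Coupled teams on finite graphs

We now use the finite-network model of [1]. Agents occupy a connected graph, and their centered local states and their actions may be vectors. The loss is $\frac12(u-x^\star)^\top Q(u-x^\star)$ with $Q\succ0$. The state is stationary in time, has finite second moments, and obeys the common-rate rule (2). Its spatial distribution is arbitrary. We assume that the no-information loss is positive.

Let $\eta(r)$ be the optimal team loss with fresh $r$-hop views, divided by the no-information loss. For latency $\tau(r)$, Theorem 1 of [1] states that the gain is
$$
G(r)=\omega_r[1-\eta(r)],\qquad \omega_r=e^{-2\tau(r)/T}.
$$

Call the team *$\kappa$-local* if $x^\star=A^{-1}B\theta$, where:

- $B$ is block diagonal, and $A_{ij}=0$ unless $i$ and $j$ are equal or adjacent;
- $QA$ is symmetric and positive definite;
- the largest eigenvalue of $A$ is at most $\kappa$ times the smallest.

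The choice $Q=A$ covers strictly convex quadratic costs with interactions along edges and locally observed linear terms. The choice $Q=I$ covers tracking of $(I+\ell_c^2L_G)^{-1}\theta$, where $L_G$ is the graph Laplacian.

Fix $\kappa>1$ and a convex latency on the nonnegative integers with $\tau(0)=0<\tau(1)$. Set
$$
h=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \chi=\cosh h=\frac{\kappa+1}{\kappa-1},\qquad t_r=\tanh((r+1)h).
$$
Choose $k\ge0$ to maximize $\omega_kt_k$. Define
$$
M_r=\begin{cases}t_r,&r\le k,\\ \omega_kt_k/\omega_r,&r\ge k,\end{cases}\qquad m_r=M_r-M_{r-1},\qquad M_{-1}=0 .
$$
Starting from $\Phi_0=0$ and $\Phi_1=\sinh h$, solve
$$
m_r(\chi\Phi_{r+1}-\Phi_r)=m_{r-1}D_{r-1}\quad(r\ge1),\qquad D_r=\Phi_{r+1}-\chi\Phi_r .\tag{16}
$$
Let $N$ be the first index with $D_N\le0$, and put
$$
\boxed{m_N'=\frac{m_{N-1}D_{N-1}}{\Phi_N\sinh^2h},\qquad g=\frac{\omega_kt_k}{M_{N-1}+m_N'},\qquad r_{\max}=\max\{r:\omega_r\ge g\}.}\tag{17}
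$$

**Theorem 4 (Exact horizon on graphs).** *Under the assumptions above, $N$ is finite. Every $\kappa$-local team has $\max_rG(r)\ge g$, and all its optimal radii are at most $r_{\max}$. Both bounds are attained by a Gaussian $\kappa$-local team on a path with $N+1$ nodes and a rank-one state covariance. This team can be chosen with $Q=I$ or with $Q=A$.*

*Proof.* **Step 1 (the recursion).** The increments of $t_r$ are $\sinh h/[\cosh(rh)\cosh((r+1)h)]$. With these weights, (16) has the solution $\Phi_r=\sinh rh$, with $D_r=\sinh h\cosh rh$. Hence $\Phi_r=\sinh rh$ for $r\le k+1$, and $N\ge k+1$.

The choice of $k$ and the convexity of $1/\omega_r$ give
$$
m_{k+1}\ge t_{k+1}-t_k,\qquad m_r\ge m_{r-1}\quad(r\ge k+2).\tag{18}
$$
We also have $\chi\Phi_{r+1}-\Phi_r=\chi D_r+\Phi_r\sinh^2h$. While $D$ remains positive, $\Phi$ increases, and (16) gives $D_{r-1}\ge D_r+\Phi_1\sinh^2h$ for $r\ge k+2$. So $N$ is finite. The same identity at $r=N$ gives $0<m_N'\le m_N$.

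Replace $\Phi_{N+1}$ by $\chi\Phi_N$, and extend the sequence by $\Phi_{r+2}=\Phi_r$ for $r\ge N$. Let $\mu^*$ be the probability vector proportional to $(m_0,\dots,m_{N-1},m_N')$, with partial sums $F_r^*$. Equation (16) now holds with weights $\mu^*$ for $1\le r\le N$, and $D_N=0$. By construction,
$$
\omega_rF_r^*\le g\ \text{ for all }r,\qquad\text{with equality for }k\le r<N.\tag{19}
$$

**Step 2 (a monotone test sequence).** Let $V_r=\Phi_r^2+\Phi_{r+1}^2-2\chi\Phi_r\Phi_{r+1}$. For $r\le N$, the recursion gives
$$
\mu_r^*V_r=\mu_r^*\Phi_{r+1}D_r-\mu_{r-1}^*\Phi_rD_{r-1},
$$
where the last term is absent at $r=0$. Summing gives $\sum_r\mu_r^*V_r=0$.

The sequence $V_r$ is constant for $r\ge N$. For $1\le r\le N$,
$$
V_r-V_{r-1}=(\Phi_{r+1}-\Phi_{r-1})(\Phi_{r+1}+\Phi_{r-1}-2\chi\Phi_r).
$$
The first factor is positive. We check that the second is nonpositive.

- For $r\le k$, it is zero.
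- For $r=k+1<N$, equations (16) and (18) give $\Phi_{k+2}\le\sinh((k+2)h)$, which suffices.
- For $k+2\le r<N$, equation (16) says that $\Phi_r/\chi$ is the average of $\Phi_{r-1}$ and $\Phi_{r+1}$ with weights $m_{r-1}$ and $m_r$. By (18), this is at least their unweighted average.
- For $r=N$, the factor equals $\Phi_{N-1}-\chi\Phi_N<0$.

**Step 3 (comparison).** Let $\mathcal S_r$ be the space of square-integrable joint rules of radius $r$, with inner product $\mathbb E[u^\top Qu']$. On this inner product space $A$ is self-adjoint and positive. It maps $\mathcal S_r$ into $\mathcal S_{r+1}$, and $Ax^\star=B\theta\in\mathcal S_0$.

Lemma 2 applies, and its weights $\mu_r$ have partial sums $F_r=1-\eta(r)$. Dividing (5) by $\kappa-1$ gives $\sum_r\mu_rV_r\ge0$. Summation by parts yields
$$
0\le\sum_r(\mu_r-\mu_r^*)V_r=\sum_{r=k}^{N-1}(V_r-V_{r+1})(F_r-F_r^*).
$$
The coefficients $V_r-V_{r+1}$ are nonnegative and not all zero. Some $r$ in this range therefore has $G(r)\ge\omega_rF_r^*=g$. If $r$ exceeds the diameter, the diameter does at least as well.

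Every radius beyond $r_{\max}$ has $G(r)\le\omega_r<g$. Appendix B constructs the teams that attain the bounds. ∎

## 6 Numerical Illustrations

### 6.1 How much farther can correlation make an agent look?

Table 1 compares the horizon with the supremum of (1) over $\ell_s$, which is $r_{\exp}=\frac{\ell_c}{2}\log(1+vT/\ell_c)$. All entries are evaluations of the formulas above.

| $vT/\ell_c$ | $r_{\exp}/\ell_c$ | $H/\ell_c$ | $g_{\rm fix}$ | $e^{-2H/(vT)}$ |
|---|---|---|---|---|
| 0.1 | 0.048 | 0.316 | 0.00134 | 0.00179 |
| 1 | 0.347 | 1.148 | 0.0902 | 0.1007 |
| 10 | 1.199 | 2.283 | 0.626 | 0.633 |
| 100 | 2.308 | 3.435 | 0.932 | 0.934 |

*Table 1. Suprema of optimal radii, and worst-case gains.*

With fast propagation, $(H-r_{\exp})/\ell_c$ tends to $\frac12\log2+\frac\pi4\approx1.13$. With slow propagation,
$$
H=vT\Big[\log\frac{\ell_c}{vT}+\frac12\log(2e)+o(1)\Big],\qquad r_{\exp}\sim\frac{vT}{2}.
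$$
For exponential covariances, the radius saturates as the decision reach grows. Over all admissible fields, its supremum grows logarithmically.

### 6.2 How much does a random radius help?

As $\lambda\to\infty$, we have $e^{-2H/(vT)}\sim1/(2e\lambda^2)$ and $g_{\rm fix}\sim1/(e^2\lambda^2)$. Randomization then improves the guarantee by the factor $e/2$. With fast propagation the improvement is small, so Theorem 2 shows that a fixed Chebyshev rule is nearly minimax in that regime.

For a graph example, take $\kappa=9$ and $\omega_r=0.9^r$. The recursion gives $k=1$, $N=3$, $g\approx0.761$, and $r_{\max}=2$. No such team benefits from a third hop, whatever its size, topology, or spatial distribution.

## 7 Related Work

### 7.1 Teams, delay, and locality

Marschak and Radner [2] studied the balance between completeness and timeliness of information. The closest work is [1], which supplies the snapshot model and solves the radius problem for exponential covariance. Ballotta, Jovanović, and Schenato [6] show that latency can favor sparse feedback in a controlled system. These works optimize within a specified statistical model.

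Decay of influence in network optimization and control is studied in [7,8]. Demko, Moss, and Smith [4] derive decay of the inverse of a banded matrix from polynomial approximation. Such estimates bound the error at a given radius. Theorems 2 and 4 give the exact worst case after the radius has been optimized.

### 7.2 Polynomial iterations

The fixed-radius rule in Proposition 1 is a continuous counterpart of Chebyshev iteration [3]. The question of which error curves can occur has a precedent in the work of Greenbaum, Pták, and Strakoš on GMRES [9] and of Meurant on conjugate gradients [10]. Here the nested spaces consist of all rules on growing neighborhoods.

The alternating signs in Lemma 2 adapt a device used by Forsythe and Straus for optimal matrix scaling [11]. Luo and Schäfer [12] optimize random truncation of Krylov methods for a different purpose, the design of Russian roulette estimators.

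### 7.3 Prediction and inverse spectral theory

Krein related prediction from a finite interval to vibrating strings; see Dym and McKean [13]. Appendix A follows that idea and uses wave arguments familiar from the boundary control method [14]. The step specific to our problem is to use the desired omission law as the mass of the string. The exponentially weighted target then becomes a constant function.

Weighted Hardy inequalities [15], the ground-state identity (12), and least favorable spectra in robust filtering [16] are classical.

## 8 Discussion and Conclusions

**What the results show.** For the decision (3), spatial statistics can place the optimal radius anywhere below $H$ and nowhere beyond it. They can also produce any number of separated optima. The single-crossing condition discussed in [1] can therefore fail even for stationary Gaussian fields and the canonical decision.

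**Scope and limitations.** All results about delay assume synchronized snapshots and a common temporal rate. The proofs use a local equation for the desired action. They do not cover arbitrary decaying weights, including exponential hop-distance weights on a general graph.

Theorem 1 identifies the weak closure of the attainable laws, and it proves exact realization only for the class in part (b). We do not claim that a finite-variance field attains $H$ itself. The Gaussian fields used for sharpness have discrete spectra and vary along one coordinate. Further assumptions, such as isotropy or positive correlation, could give a smaller horizon.

**Most important extensions.** One extension is to find the horizon under such restrictions on the field. Another is to treat decisions governed by higher-order local equations, for which Lemma 2 need not give the sharp constraint.

**Design implication.** In the field model, the three quantities $\ell_c$, $v$, and $T$ determine how far telemetry ever needs to reach. If the spatial statistics become known, the search for the best radius can stop at $H$. If they remain unknown, the rule of Theorem 3 already gives the best possible worst-case guarantee.

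## Appendix A. Fields with prescribed omission

It suffices to work on the line. In dimension $d$, use the field $z\mapsto\theta(z_1)$. A ball of radius $r$ then reveals exactly the interval $[-r,r]$, and the first-coordinate marginal of $w$ is the one-dimensional kernel.

### A.1 Proof of Theorem 1(b)

**Step 1 (a string).** Let $\mathcal H=L^2(\mu)$ and $c=1/(1-\alpha^2)$. On the Sobolev space $H^1(0,b)$, define
$$
\mathcal E(f)=\int_0^bp\,(f')^2\,dr+c\,f(0)^2 .
$$
The assumed inequality extends by density to functions in $H^1(0,b)$ that vanish at zero. Applying it to $f-f(0)$ and using Cauchy–Schwarz gives
$$
\|f\|_{\mathcal H}\le\alpha\Big(\int_0^bp\,(f')^2\,dr\Big)^{1/2}+|f(0)|\le\mathcal E(f)^{1/2}.
$$

The norm $\mathcal E^{1/2}$ is equivalent to the $H^1$ norm, and $H^1(0,b)$ embeds densely and compactly in $\mathcal H$. The associated self-adjoint operator $J\succeq I$ therefore has an orthonormal eigenbasis $f_j$, with eigenvalues $1+\xi_j^2$ for real $\xi_j\ge0$.

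Since $p$ is Lipschitz and bounded below, the domain of $J$ embeds continuously in $H^2(0,b)$ and contains $C_c^\infty(0,b)$. Integration by parts gives
$$
-(pf_j')'=(1+\xi_j^2)pf_j,\qquad cf_j(0)-p(0)f_j'(0)=(1+\xi_j^2)\mu_0f_j(0).\tag{A.1}
$$

The vector $\mathbf 1_{\{0\}}/\mu_0\in\mathcal H$ has coefficients $f_j(0)$, so $\sum_jf_j(0)^2=1/\mu_0$. Testing the eigenvalue equation against the constant function gives
$$
\langle1,f_j\rangle_{\mathcal H}=\frac{c\,f_j(0)}{1+\xi_j^2}.\tag{A.2}
$$

**Step 2 (the field).** Let $\zeta_j,\tilde\zeta_j$ be independent stationary Gaussian Ornstein–Uhlenbeck processes with mean zero and covariance $e^{-|t-t'|/T}$. Define
$$
\theta(z,t)=\sum_jf_j(0)\big[\zeta_j(t)\cos\xi_jz+\tilde\zeta_j(t)\sin\xi_jz\big].
$$
Its spatial covariance $\sum_jf_j(0)^2\cos(\xi_j(z-z'))$ is continuous, so the field is admissible.

Fix $t$, and identify $\mathcal H$ isometrically with the closed span of the $\zeta_j$ by $f_j\mapsto\zeta_j$. By (3) and (A.2), the target $x$ corresponds to the constant $1/c$. The even reading $[\theta(s)+\theta(-s)]/2$ corresponds to
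$$
e_s=\sum_jf_j(0)\cos(\xi_js)\,f_j .
$$
The odd readings are jointly independent of the even readings and the target. Since Gaussian conditioning is linear projection,
$$
\eta(r)=\operatorname{dist}_{\mathcal H}(1,\mathcal L_r)^2,\qquad\mathcal L_r=\overline{\operatorname{span}}\{e_s:0\le s\le r\}.
$$

We will show that, for $0\le r\le b$, the space $\mathcal L_r$ consists exactly of the functions vanishing on $(r,b]$. This gives $\eta(r)=\mu((r,b])$, and hence also $\eta=0$ beyond $b$. The case $r=0$ holds because $e_0=\mathbf 1_{\{0\}}/\mu_0$.

**Step 3 (a wave equation).** For $\varphi=\sum_j\varphi_jf_j$ in the domain of $J$, let
$$
u(s,y)=\sum_j\varphi_j\cos(\xi_js)f_j(y).
$$
As a function of $s$, it is continuous into $H^2$, continuously differentiable into $H^1$, and twice continuously differentiable into $\mathcal H$. This regularity justifies the energy calculations below. By (A.1),
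$$
pu_{ss}=(pu_y)_y+pu,\qquad \mu_0(u_{ss}-u)+cu=pu_y\ \text{ at }y=0.\tag{A.3}
$$
Also $u(0,\cdot)=\varphi$, $u_s(0,\cdot)=0$, and $u(s,0)=\langle\varphi,e_s\rangle$.

**Step 4 (the observations reveal nothing beyond $r$).** Take $\varphi\in C_c^\infty(r,b)$. For $0\le s\le r$, put
$$
E(s)=\int_0^{r-s}p\,(u_s^2+u_y^2+u^2)\,dy+\mu_0u_s(s,0)^2+(c+\mu_0)u(s,0)^2 .
$$
Differentiating and using (A.3) gives
$$
E'(s)=-p\big[(u_s-u_y)^2+u^2\big]_{y=r-s}+4\int_0^{r-s}p\,uu_s\,dy+4\mu_0(uu_s)(s,0)\le2E(s).
$$
Since $E(0)=0$, Gronwall's inequality gives $\langle\varphi,e_s\rangle=0$ for $0\le s\le r$. Every member of $\mathcal L_r$ therefore vanishes on $(r,b]$.

**Step 5 (the observations reveal everything up to $r$).** Suppose $\varphi\in\mathcal H$ is orthogonal to $\mathcal L_r$. Let $\rho_\varepsilon$ be an even smooth probability density supported in $[-\varepsilon,\varepsilon]$, and set
$$
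\varphi^\varepsilon=\sum_j\widehat\rho_\varepsilon(\xi_j)\,\varphi_jf_j .
$$
This vector lies in the domain of $J$ and converges to $\varphi$ in $\mathcal H$.

Let $u$ be its wave. The trace $u(\cdot,0)$ is the convolution of $\rho_\varepsilon$ with the even function $s\mapsto\langle\varphi,e_s\rangle$. It vanishes for $|s|\le r'=r-\varepsilon$. By (A.3), so does $u_y(\cdot,0)$.

For $0\le y\le r'$, define
$$
\tilde E(y)=\int_{-(r'-y)}^{r'-y}(u_s^2+u_y^2+u^2)\,ds .
$$
Differentiate and substitute $u_{yy}=u_{ss}-(p'/p)u_y-u$. The endpoint terms are $-(u_s\mp u_y)^2-u^2\le0$. Hence $\tilde E'\le2\|p'/p\|_\infty\tilde E$ almost everywhere.

Since $\tilde E(0)=0$, the wave vanishes on the triangle $|s|+y\le r'$. In particular, $\varphi^\varepsilon=0$ on $[0,r']$, including the atom at zero. Letting $\varepsilon\to0$ gives $\varphi=0$ $\mu$-almost everywhere on $[0,r]$. Together with Step 4, this identifies $\mathcal L_r$. ∎

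### A.2 Proof of Theorem 1(c)

Inequality (6) passes to weak limits because both integrands are bounded and continuous.

Conversely, suppose $\mu$ satisfies (6). An open interval in $(0,\infty)$ of zero mass can have no mass to its right. Otherwise a test function rising from zero to one inside that interval would violate (6). The support of $\mu$ is therefore an interval from zero to some $b_0\le\infty$. If $b_0=0$, use a spatially constant field.

Otherwise let $R$ have law $\mu$. Let $U$ be independent of $R$, with a smooth density $\rho$ that is positive exactly on $(0,\varepsilon)$. Away from zero, $(R-U)_+$ has density
$$
p(s)=\int\rho(r-s)\,\mu(dr).
$$
This function is Lipschitz and strictly positive on $[0,b_0)$.

Fix $0<b<b_0$ and a test function $f$ with $f'\in C_c(0,b)$. Apply (6) to $r\mapsto f((r-U)_+)$ and average over $U$. This gives
$$
\int_0^bf^2p\,ds\le\int_0^b(f')^2p\,ds .
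$$
By density, the same inequality holds for every test function.

Move the mass of $(R-U)_+$ beyond $b$ to the origin, and then multiply the variable by $\alpha\in(0,1)$. The resulting law has a positive atom at zero and satisfies every hypothesis of part (b). Letting $\alpha\uparrow1$, then $b\uparrow b_0$, and then $\varepsilon\downarrow0$ recovers $\mu$ in the weak topology. ∎

## Appendix B. Teams attaining the graph horizon

We realize the vector $\mu^*$ from the proof of Theorem 4. For $0\le r\le N$, define the positive numbers
$$
\phi_r=\Phi_{r+1}+\Phi_r,\qquad\psi_r=\Phi_{r+1}-\Phi_r,\qquad I_r=\sum_{s=r}^N\mu_s^*\phi_s .
$$
Set $\phi_{-1}=\psi_{-1}=I_{N+1}=0$. Recursion (16), with weights $\mu^*$, says that
$$
\mu_{r-1}^*(\kappa\psi_{r-1}-\phi_{r-1})=\mu_r^*(\kappa\psi_r+\phi_r).
$$
The condition $D_N=0$ says that $\kappa\psi_N=\phi_N$. Backward induction gives $\kappa\mu_r^*\psi_r=I_r+I_{r+1}$.

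Put
$$
c_r=\frac{I_r}{\phi_r-\phi_{r-1}}=\frac{I_r}{\psi_r+\psi_{r-1}},\qquad c_{N+1}=0 .
$$
Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,N$, with
$$
J_{rr}=\frac{c_r+c_{r+1}}{\mu_r^*},\qquad J_{r-1,r}=-\frac{c_r}{\sqrt{\mu_{r-1}^*\mu_r^*}} .
$$
The identities for $I_r-I_{r+1}$ and $I_r+I_{r+1}$ show that $(\sqrt{\mu_r^*}\,\phi_r)_r$ and $((-1)^r\sqrt{\mu_r^*}\,\psi_r)_r$ are eigenvectors, with eigenvalues $1$ and $\kappa$. The first is positive and the second alternates in sign. Since the off-diagonal entries are negative, the Perron–Frobenius theorem identifies these as the smallest and largest eigenvalues.

Direct multiplication also shows that $J(\sqrt{\mu_r^*})_r$ is a positive multiple of the first coordinate vector $\mathbf e_0$.

Place agents $0,\dots,N$ on a path. Take $B=I$ and $\theta_t=\zeta_t\mathbf e_0$, where $\zeta_t$ is a scalar Gaussian Ornstein–Uhlenbeck process with coherence time $T$. At radius $r$, agents $0,\dots,r$ observe $\zeta$ and the others have no information. The target is centered, so the optimal joint rule has mean zero and the uninformed agents choose zero.

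**The case $Q=I$.** Take $A=J$. The desired action is proportional to $(\sqrt{\mu_i^*})_i\,\zeta$. Hence $\eta(r)=\sum_{i>r}\mu_i^*$.

**The case $Q=A$.** Factor $J=CC^\top$ with $C$ invertible and upper bidiagonal, and take $A=C^\top C$. This matrix is tridiagonal and has the same spectrum as $J$. The loss is $\frac12|Cu-Cx^\star|^2$, and
$$
Cx^\star=C^{-\top}\mathbf e_0\,\zeta=C_{00}\,J^{-1}\mathbf e_0\,\zeta .
$$
The matrix $C$ maps the span of $\mathbf e_0,\dots,\mathbf e_r$ onto itself. The omission curve is therefore the same as in the first case.

In both cases $G(r)=\omega_rF_r^*$. By (19), its maximum is $g$, and radius $N-1$ attains it. Also $\omega_{N-1}>g\ge\omega_N=G(N)$. Thus either $r_{\max}=N-1$, or $r_{\max}=N$ and $G(N)=g$. In each case $r_{\max}$ is an optimal radius. ∎
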